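# A Short Proof of Asymptotic Normality for Weighted Averages of Sparse, Strongly Mixing Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof, without blocking, of the normality theorem of Soro, Hili & Diagana (2018) for kernel weighted averages of α-mixing longitudinal data with i.i.d. observation times. The printed hypotheses are inconsistent, so the theorem is proved in corrected form. We repair the exponents and limiting parameters, and state the moment and smoothness conditions that the original proof uses. We also assume $Nh\to0$, where $N$ is the number of observations per subject and $h$ is the bandwidth. An example shows that the theorem is false without this condition. The original mixing rate is kept.

**Keywords:** kernel averages, longitudinal data, α-mixing, central limit theorem, characteristic function

## 1. Introduction

Many kernel estimators of a covariance function are smooth functions of a few weighted averages, taken over pairs of observations on the same subject. One limit theorem for these averages therefore covers all such estimators.

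Yao (2007) proved such a theorem for independent subjects, and Soro & Hili (2012) treated three-dimensional averages. Strongly mixing data were studied by Soro, Hili & Dabo-Niang (2017) and by Soro, Hili & Diagana (2018), called SHD below. The proof in SHD follows Masry (2005). It cuts the sample into large and small blocks, discards the small blocks and a remainder, decouples the large blocks, computes their variances, checks Lindeberg's condition for a truncated sum, and removes the truncation.

We replace these steps by one comparison: the characteristic function of the sum is close to the product of those of the subjects. A subject contributes only if two of its observation times fall in a small window. These events are rare and, since the times are i.i.d., independent. Hölder's inequality and one binomial estimate then control the dependence both within a subject and between nearby subjects. Davydov's covariance inequality, the only result on mixing that we quote, handles distant subjects.

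The comparison uses known ideas. Its first telescoping step is the one behind Newman's (1980) inequality and Lemma 3 of Bardet, Doukhan, Lang & Ragache (2008). Its second comes from Rio's (1995) version of Lindeberg's method; see also Neumann (2013). Bardet et al. (2008) and El Machkouri (2011) avoid blocks for kernel density estimators. Longla & Peligrad (2018) exploit an i.i.d. design by conditioning on the responses, which they assume independent of it. Here the summands may be unbounded, the responses depend on the times, and $N$ may grow. Our contribution is the binomial argument, which deals with these features using only a moment bound for a single summand. No joint density or mixed moment of different pairs is needed.

Section 2 gives the model and explains the corrections to the statement in SHD. Section 3 proves the results, numbered as in SHD. The main ones are Theorems 3 and 4.

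## 2. Model and Some Assumptions

The observations are

$$U_{ir}=X_i(T_{ir})+\epsilon_{ir},\qquad 1\le i\le n,\quad 1\le r\le N,\tag{1}$$

where $N=N(n)\ge2$. The times $T_{ir}$ are i.i.d. with density $f_0$. For all $n$, $i$ and $r\ne s$, the vector $(T_{ir},T_{is},U_{ir},U_{is})$ has the same density $g_1(x,u)$, with $x,u\in\mathbb R^2$. Put $f_1(x)=\int g_1(x,u)\,du$.

Fix a point $t=(t_1,t_2)$, orders $0\le|\lambda|<|k|$, a kernel $K:\mathbb R^2\to\mathbb R$ and measurable functions $\psi_1,\dots,\psi_L:\mathbb R^4\to\mathbb R$. For a bandwidth $h=h_n>0$, let

$$\Gamma^\ell_{irs}=\psi_\ell(T_{ir},T_{is},U_{ir},U_{is})\,K\Big(\frac{t_1-T_{ir}}h,\frac{t_2-T_{is}}h\Big),$$

$$\hat\Theta_{n,\ell}=\frac1{nN(N-1)h^{|\lambda|+2}}\sum_{i=1}^n\sum_{r\ne s}\Gamma^\ell_{irs}.\tag{2}$$

We abbreviate

$$p=N(N-1)h^2,\qquad \rho_n=\sqrt{nN(N-1)h^{2|\lambda|+2}}.$$

Let $G_\ell(x)=\int\psi_\ell(x,u)g_1(x,u)\,du$. In multi-index notation, the target and the bias constant are

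$$\theta_\ell=\Delta_{|\lambda|}G_\ell,\qquad B_\ell=\Delta_{|k|}G_\ell,\qquad\text{where }\ \Delta_jG=(-1)^j\sum_{|l|=j}\frac{\partial^lG(t)}{l!}\int y^lK(y)\,dy.\tag{3}$$

The usual normalization of $K$ gives $\theta_\ell=\partial^\lambda G_\ell(t)$. Write $\hat\Theta_n,\theta,B$ for the corresponding vectors in $\mathbb R^L$. With $(y_1,y_2)^*=(y_2,y_1)$, the limiting covariance matrix $V$ has entries

$$\begin{aligned}\vartheta_{\ell\ell'}={}&\|K\|_2^2\int\psi_\ell(t,u)\psi_{\ell'}(t,u)g_1(t,u)\,du\\&+\mathbb 1_{\{t_1=t_2\}}\int K(y)K(y^*)\,dy\int\psi_\ell(t,u)\psi_{\ell'}(t,u^*)g_1(t,u)\,du.\end{aligned}\tag{4}$$

Let $\mathcal F_i^j$ be generated by the times and responses of subjects $i,\dots,j$. The strong mixing coefficients (Rosenblatt, 1956) are

$$\alpha(j)=\sup_{n,i}\ \sup_{E\in\mathcal F_1^i,\ F\in\mathcal F_{i+j}^n}|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|.$$

We assume the following, for some $\delta>2$.

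**(A1)** $K$ is square integrable and vanishes outside $Q=[-R,R]^2$. Moreover, $\int y^lK(y)\,dy=0$ whenever $|l|<|k|$ and $|l|\ne|\lambda|$.

**(A2)** (i) $Nh\to0$ and $np\to\infty$. (ii) $nN(N-1)h^{2|k|+2}\to a^2$, with $0<a<\infty$.

**(A3)** $f_0$ is bounded near $t_1$ and $t_2$. The functions $f_1$, $g_1(\cdot,u)$ and $\psi_\ell(\cdot,u)$ are continuous at $t$, for every $u$ and $\ell$.

**(A4)** Each $G_\ell$ is defined near $t$ and is $|k|$ times differentiable at $t$.

**(A5)** $\mathbb E|\Gamma^\ell_{112}|^\delta=O(h^2)$ for each $\ell$.

**(A6)** $\sum_{j\ge1}j^b\alpha(j)^{1-2/\delta}<\infty$ for some $b>1-2/\delta$.

**Comments on the assumptions.** Hypothesis (H2) of SHD requires both $h\to0$ and $h^{|\lambda|+2}\to\infty$, so their literal statement is vacuous. Our statement relates to theirs as follows.

1. *Bandwidth.* We drop their (H2)(ii) and add $Nh\to0$. The remark ending Section 3 shows that this condition cannot be omitted. It also appears for independent subjects in Theorem 3.5 of Jiang & Wang (2010). The exponent $2|k|+2$ in (A2)(ii) is the one that balances bias and standard deviation.

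2. *Moments.* SHD list no moment condition, but their inequality (21) uses (A5), with the same $\delta$. It holds, for example, if $K$ is bounded and $\int|\psi_\ell(x,u)|^\delta g_1(x,u)\,du$ is bounded near $t$.

3. *Mixing.* (A6) is their (H6). As in their proof, it applies to the data from which the summands are formed.

4. *Regularity.* The continuity in (A3) is contained in their (H3) and (H5). Since $f_1(x)=f_0(x_1)f_0(x_2)$ a.e., it also gives the bound on $f_0$, except in the trivial case where (2) eventually vanishes a.s. Condition (A4) is the smoothness presupposed in their expansion (10). Their conditions on the eight-dimensional density $g_2$ are not needed.

5. *Normalization and limit.* The power of $h$ in (2) is the one used in their proofs. Their rate $\sqrt{nN(N-1)h^{|\lambda|+2}}$ equals $\rho_n$ when $|\lambda|=0$ and must be replaced by $\rho_n$ otherwise. The limiting mean involves all derivatives of order $|k|$ and the factor $a$. The matrix $V$ is formed with $g_1$, as in their scalar formula (3), and has an extra term when $t_1=t_2$. Theorem 3 and uniqueness of limits force these corrections.

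## 3. Main Results: Consistency and Asymptotic Normality of Kernel Averages

Throughout, $n$ is large. Constants $C$ and remainders $o(\cdot)$ are uniform in the subject indices.

### 3.1 Consistency of Kernel Averages

**Theorem 1.** *Under (A1)–(A6),*

$$\mathbb E\hat\Theta_n=\theta+h^{|k|-|\lambda|}\big(B+o(1)\big),\tag{5}$$

*and $\hat\Theta_n\to\theta$ in probability.*

*Proof.* A change of variables gives

$$\mathbb E\hat\Theta_{n,\ell}=h^{-|\lambda|}\int_QK(y)G_\ell(t-hy)\,dy.$$

Expand $G_\ell$ at $t$ to order $|k|$. The remainder is $o(h^{|k|})$ uniformly on $Q$, and by (A1) only the orders $|\lambda|$ and $|k|$ survive integration. This proves (5).

By (A2), $\rho_n\to\infty$. Consistency therefore follows from (5) and Theorem 2, whose proof does not use the present theorem. □

### 3.2 Asymptotic Normality of Kernel Averages

**Theorem 2.** *Under (A1), (A2)(i), (A3), (A5) and (A6),*

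$$\rho_n\big(\hat\Theta_n-\mathbb E\hat\Theta_n\big)\xrightarrow{\mathcal D}\mathcal N(0,V).\tag{6}$$

*Proof.* Fix $c\in\mathbb R^L$, let $\mathbf i=\sqrt{-1}$, and put

$$\eta_{irs}=\sum_\ell c_\ell(\Gamma^\ell_{irs}+\Gamma^\ell_{isr}),\qquad Y_i=\sum_{r<s}\eta_{irs},\qquad \xi_i=\frac{Y_i-\mathbb EY_i}{\sqrt{np}},\qquad z_i=e^{\mathbf iY_i/\sqrt{np}}.$$

Then $c^\top\rho_n(\hat\Theta_n-\mathbb E\hat\Theta_n)=\sum_i\xi_i$, and $p\to0$ by (A2)(i). With $\sigma^2=c^\top Vc$, we shall prove that

$$\mathbb E|Y_i|^d\le Cp\quad\text{for each fixed }d\in[1,\delta),\tag{7}$$

$$\operatorname{Var}Y_i=p\,(\sigma^2+o(1)),\tag{8}$$

$$\mathbb E\prod_{i=1}^nz_i-\prod_{i=1}^n\mathbb Ez_i\to0.\tag{9}$$

These three facts suffice. For $2<d<\min(3,\delta)$, we have $|e^{\mathbf ix}-1-\mathbf ix+x^2/2|\le|x|^d$, and (7) gives $\mathbb E|\xi_i|^d\le Cp(np)^{-d/2}=o(1/n)$. Hence, by (8),

$$\mathbb Ee^{\mathbf i\xi_i}=1-\frac{\sigma^2+o(1)}{2n}.$$

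Centering the $Y_i$ multiplies both terms of (9) by the same number of modulus one. Thus $\mathbb E\exp(\mathbf i\sum_i\xi_i)\to e^{-\sigma^2/2}$ for every $c$, and Lévy's continuity theorem gives (6).

All three facts use the following estimate. If $M$ is binomial with mean $\mu\le1$, then $\mathbb P(M=l)\le\mu^l/l!$. So, for $q\ge0$ and integers $j\ge1$,

$$\mathbb E\big[M^q\mathbb 1_{\{M\ge j\}}\big]\le\mu^j\sum_{l\ge1}\frac{l^q}{l!}=C_q\,\mu^j.\tag{10}$$

**• Proof of (7).** Let $M_i$ count the times $T_{ir}$ within distance $Rh$ of $t_1$ or $t_2$. The $M_i$ are i.i.d. binomial variables with mean at most $CNh\le C\sqrt p$. In particular, the events $A_i=\{M_i\ge2\}$ are independent, and $\mathbb P(A_i)\le Cp$.

Let $Z_i=\max_{r<s}|\eta_{irs}|$. By (A5),

$$\mathbb EZ_i^\delta\le\sum_{r<s}\mathbb E|\eta_{irs}|^\delta\le Cp.$$

At most $\binom{M_i}2$ terms of $Y_i$ are nonzero, so $|Y_i|\le Z_iM_i^2\mathbb 1_{A_i}$. Hölder's inequality and (10) with $j=2$ give

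$$\mathbb E|Y_i|^d\le(Cp)^{d/\delta}(Cp)^{1-d/\delta}\le Cp.$$

**• Proof of (8).** The square $Y_i^2$ has no nonzero cross terms unless $M_i\ge3$. The same argument with $j=3$ therefore gives

$$\Big|\mathbb EY_i^2-\sum_{r<s}\mathbb E\eta_{irs}^2\Big|\le\mathbb E\big[Z_i^2M_i^4\mathbb 1_{\{M_i\ge3\}}\big]\le Cp^{2/\delta}\,(p^{3/2})^{1-2/\delta}=o(p).$$

Also $(\mathbb EY_i)^2=O(p^2)$ by (7). Since all ordered pairs have the same law, it remains to check the usual kernel limit

$$h^{-2}\,\mathbb E\big[\Gamma^\ell_{112}\Gamma^{\ell'}_{112}\big]+h^{-2}\,\mathbb E\big[\Gamma^\ell_{112}\Gamma^{\ell'}_{121}\big]\to\vartheta_{\ell\ell'}.\tag{11}$$

The first term equals $\int_{Q\times\mathbb R^2}F_nw_n$, where

$$F_n(y,u)=K(y)^2(\psi_\ell\psi_{\ell'})(t-hy,u),\qquad w_n(y,u)=g_1(t-hy,u).$$

By (A3), both factors converge pointwise and $\int w_n\to|Q|f_1(t)$. Scheffé's lemma shows that $w_n$ converges in $L^1(Q\times\mathbb R^2)$. By Hölder's inequality and (A5),

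$$\int_E|F_n|w_n\le C\Big(\int_Ew_n\Big)^{1-2/\delta}$$

for every measurable $E\subset Q\times\mathbb R^2$. Vitali's theorem now gives convergence to the first term of (4), which is in particular finite.

If $t_1\ne t_2$, the second term of (11) vanishes for small $h$. If $t_1=t_2$, the same argument applies with $F_n=K(y)K(y^*)\psi_\ell(t-hy,u)\psi_{\ell'}(t-hy^*,u^*)$ and gives the second term of (4).

**• Proof of (9).** For complex variables, write $\operatorname{Cov}(W,W')=\mathbb EWW'-\mathbb EW\,\mathbb EW'$. Let $P_j=z_1\cdots z_j$ and $P_0=1$. Telescoping twice,

$$\mathbb EP_n-\prod_j\mathbb Ez_j=\sum_j\operatorname{Cov}(P_{j-1},z_j)\prod_{l>j}\mathbb Ez_l,\qquad P_{j-1}=1+\sum_{i<j}P_{i-1}(z_i-1).$$

Therefore

$$\Big|\mathbb EP_n-\prod_j\mathbb Ez_j\Big|\le\sum_{i<j}\kappa_{ij},\qquad\kappa_{ij}=\big|\operatorname{Cov}\big(P_{i-1}(z_i-1),\,z_j-1\big)\big|.\tag{12}$$

The two arguments of this covariance are measurable for $\mathcal F_1^i$ and $\mathcal F_j^n$, respectively. Their moduli are at most $|Y_i|/\sqrt{np}$ and $|Y_j|/\sqrt{np}$.

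We split the sum at a lag $m$, chosen as follows. Since $\alpha$ is nonincreasing, (A6) bounds $\alpha(j)^{1-2/\delta}\sum_{l\le j}l^b$. Hence $\alpha(j)\le Cj^{-\beta}$ with $\beta=(b+1)/(1-2/\delta)$. As $(\beta-1)(1-2/\delta)>1$, we can fix $d\in(2,\delta)$ such that $\gamma=1-2/d$ satisfies $\beta\gamma-1>\gamma$. Take $m=\lceil p^{-\tau}\rceil$ with $\gamma/(\beta\gamma-1)<\tau<1$. Then

$$mp\to0,\qquad p^{-\gamma}\sum_{l>m}\alpha(l)^\gamma\le Cp^{-\gamma}m^{1-\beta\gamma}\to0.\tag{13}$$

*Distant subjects.* Davydov's inequality (Hall & Heyde, 1980, Corollary A.2) states that

$$|\operatorname{Cov}(W,W')|\le8\,\alpha(j-i)^{1-2/d}\,\|W\|_d\|W'\|_d$$

for real $W\in L^d(\mathcal F_1^i)$ and $W'\in L^d(\mathcal F_j^n)$. Apply it to real and imaginary parts. By (7) and (13),

$$\sum_{j-i>m}\kappa_{ij}\le Cn\,\frac{p^{2/d}}{np}\sum_{l>m}\alpha(l)^\gamma=Cp^{-\gamma}\sum_{l>m}\alpha(l)^\gamma\to0.$$

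*Nearby subjects.* Let $D_i=\sum_{j:\,0<|j-i|\le m}\mathbb 1_{A_j}$. This variable is binomial, has mean at most $Cmp$, and is independent of $A_i$. Since $Y_i$ vanishes outside $A_i$, Hölder's inequality, (7) and (10) with $j=1$ give

$$\mathbb E[Y_i^2D_i]\le\big(\mathbb E|Y_i|^d\big)^{2/d}\big(\mathbb P(A_i)\,\mathbb ED_i^{1/\gamma}\big)^\gamma\le Cp\,(mp)^\gamma.$$

Moreover,

$$np\,\kappa_{ij}\le\mathbb E|Y_iY_j|+\mathbb E|Y_i|\,\mathbb E|Y_j|,\qquad 2|Y_iY_j|\le Y_i^2\mathbb 1_{A_j}+Y_j^2\mathbb 1_{A_i}.$$

Summing, and using (7) and (13), we get

$$\sum_{0<j-i\le m}\kappa_{ij}\le\frac1{np}\Big(\frac12\sum_i\mathbb E[Y_i^2D_i]+Cnmp^2\Big)\le C(mp)^\gamma+Cmp\to0.$$

So the sum in (12) tends to zero. This proves (9) and the theorem. □

We can now center at $\theta$.

**Theorem 3.** *Under (A1)–(A6),*

$$\sqrt{nN(N-1)h^{2|\lambda|+2}}\,\big(\hat\Theta_n-\theta\big)\xrightarrow{\mathcal D}\mathcal N(aB,V).$$

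*Proof.* By (A2)(ii), $\rho_nh^{|k|-|\lambda|}\to a$. Thus (5) gives $\rho_n(\mathbb E\hat\Theta_n-\theta)\to aB$. Add this to (6). □

**Theorem 4.** *Assume (A1)–(A6), and let $H:\mathbb R^L\to\mathbb R$ be measurable and differentiable at $\theta$, with gradient $DH(\theta)$. Then*

$$\sqrt{nN(N-1)h^{2|\lambda|+2}}\,\big[H(\hat\Theta_n)-H(\theta)\big]\xrightarrow{\mathcal D}\mathcal N\big(a\,DH(\theta)^\top B,\ DH(\theta)^\top V\,DH(\theta)\big).$$

*Proof.* Theorem 3 gives $\hat\Theta_n-\theta=O_{\mathbb P}(1/\rho_n)$, and $\rho_n\to\infty$. The left side therefore equals $DH(\theta)^\top\rho_n(\hat\Theta_n-\theta)+o_{\mathbb P}(1)$. Apply Theorem 3 and Slutsky's lemma. □

**Remark (the condition $Nh\to0$ cannot be omitted).** Let $X_i=0$, let the times be uniform on $[0,1]$, and let the errors be i.i.d. standard normal and independent of the times. Take $t_1\ne t_2$ in $(0,1)$, $L=1$, $\psi_1(x,u)=u_1$ and $h\to0$. Let $K$ be a bounded kernel satisfying (A1) and

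$$\omega=\int\Big(\int K(v,w)\,dw\Big)^2dv>0.$$

The inequality holds whenever $\int K\ne0$, and also for product kernels that estimate a derivative in the first variable. The subjects are independent, (A3)–(A6) hold, $\theta=B=0$, and $V=\|K\|_2^2$.

Write $K_{irs}$ for the kernel factor in $\Gamma^1_{irs}$. Given the times, $\rho_n\hat\Theta_n$ is centered normal with variance $(np)^{-1}\sum_iS_i$, where

$$S_i=\sum_r\Big(\sum_{s\ne r}K_{irs}\Big)^2,\qquad\mathbb ES_i=p\,\big(V+\omega(N-2)h\big).$$

Suppose that $Nh\to\zeta\in(0,\infty]$ along a subsequence. Since $S_i\le CM_i^3$, we have $\mathbb ES_i^2\le C(Nh)^6\le C(\mathbb ES_i)^2$. The $S_i$ are i.i.d., so Chebyshev's inequality shows that the conditional variance tends in probability to $V+\omega\zeta$. If $\zeta<\infty$, the limit law is $\mathcal N(0,V+\omega\zeta)$. If $\zeta=\infty$, the sequence is not tight.

In this model, then, the conclusion fails whenever $Nh\not\to0$. For instance, take $|\lambda|=0$, $|k|=2$, $K=\mathbb 1_{[-1/2,1/2]^2}$, $h=n^{-1/4}$ and $N=\lceil n^{1/4}\rceil$. The other parts of (A2) hold, as do the requirements $nh^2\to\infty$ and $N(N-1)\to\infty$ of SHD. The limiting variance is $2$, whereas their formula gives $1$.
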